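# INFLUENCE DIAGRAMS AND THE UNDECIDABILITY OF ASYMPTOTIC ENTAILMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entailment between influence diagrams over different sets of nodes is studied in terms of lost information. One diagram *asymptotically entails* another if every distribution that it allows on their common nodes, with $n$-bit variables, lies within relative entropy $o(n)$ of a distribution allowed by the other. When the second diagram has no additional nodes, this is entailment under d-separation. In general it is shown to be undecidable, even when the first diagram is complete. Thus no algorithm can tell whether a diagram with hidden nodes, whose finite state spaces are unrestricted, fits every distribution to within $o(n)$ bits or misses some by a constant multiple of $n$. The proof reduces to this question the recognition of almost entropic matroids, which is undecidable by a theorem of Yashfe. The decidability of exact entailment is not settled here.

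## INTRODUCTION

An influence diagram is a directed acyclic graph which asserts that a distribution is a product of conditional distributions, one for each node given its parents [Howard and Matheson, 1981]. One diagram entails another if it may safely be replaced by it. This relation was studied for diagrams over the same nodes in [Verma and Pearl, 1988], and that case is now well understood [Kočka et al., 2001; Chickering, 2002]. Verma and Pearl left open the conditions for *general entailment*, in which the sets of nodes differ.

Let $D$ and $E$ be diagrams. Call their common nodes $V$ *observed* and their other nodes *hidden*. All variables take finitely many values, but no bound is placed on the number of values of a hidden variable. A diagram *allows* a distribution on $V$ if it is the margin of a distribution which factorizes according to the diagram. Entailment is *exact* if $E$ allows everything that $D$ allows. The most basic instance has $D$ complete and without hidden nodes, so that it allows every distribution. The question is then whether $E$ asserts anything at all.

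Several partial answers are known. The absence of equality constraints can be decided [Bhattacharya et al., 2022]. There are sufficient conditions and necessary conditions for equivalence, and for equivalence to a diagram without hidden nodes [Henson et al., 2014; Evans, 2016, 2023; Khanna et al., 2023; Ansanelli et al., 2025]. For fixed observed state spaces the allowed set is semialgebraic, so exact entailment is decidable [Rosset et al., 2018]. On the negative side, it is undecidable which independencies follow from two diagrams taken together [Li, 2024]. That result depends on imposing two factorizations on one distribution, and does not apply to a single diagram.

This paper measures the failure of entailment in bits. Write

$$\operatorname{dist}(P,E)=\inf_Q \sum_x P(x)\log\frac{P(x)}{Q(x)},$$

where $Q$ ranges over the distributions allowed by $E$ and logarithms are binary. This is the excess code length incurred by using the best fitting model of $E$ in place of $P$. Its worst case is a standard measure of expressive power [Montúfar et al., 2011]. Let $\operatorname{loss}_n(D,E)$ be the supremum of $\operatorname{dist}(P,E)$ over those $P$ allowed by $D$ in which each observed variable has at most $2^n$ values. The loss is nondecreasing in $n$ and is at most $|V|n$. Say that $D$ *asymptotically entails* $E$ if the loss is $o(n)$. When $D$ is the complete diagram on $V$, write $\operatorname{loss}_n(E)$.

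The main result associates a diagram $G$ with each matroid without coloops. If the rank function of the matroid is a limit of entropy functions then $\operatorname{loss}_n(G)=o(n)$, and otherwise $\operatorname{loss}_n(G)$ grows linearly (Theorems 1 and 2). It follows that asymptotic entailment has no necessary and sufficient conditions which an algorithm can check (Theorem 3).

## LOSS AND D-SEPARATION

Nodes are identified with their variables. Entropy and mutual information are written $H$ and $I$. The first two lemmas show that asymptotic entailment extends the usual notion.

**Lemma 1:** Let $P$ be extended in any way to the set $N$ of all nodes of $E$. Then

$$\operatorname{dist}(P,E)\le\sum_{u\in N}H(u\mid \mathrm{pa}(u))-H(N),$$

with equality if $E$ has no hidden nodes.

**Proof:** The factorizing distribution closest to the extension is the product of its own conditional distributions. The relative entropy between the two is the right hand side. Taking margins cannot increase relative entropy. □

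**Lemma 2:** Suppose that $E$ has no hidden nodes. If every d-separation of $E$ holds in $D$, then $\operatorname{loss}_n(D,E)=0$. Otherwise $\operatorname{loss}_n(D,E)\ge\gamma n$ for some $\gamma>0$ and all large $n$.

**Proof:** The first claim follows from the soundness of d-separation. In the other case, completeness for discrete distributions [Meek, 1995] gives a $P$ which is allowed by $D$ and violates an independence of $E$. The expression in Lemma 1 is then positive. It is additive over independent copies of $P$, and $D$ allows the product of any number of copies. □

Thus asymptotic entailment is decided by d-separation whenever arcs are reversed, arcs are added or nodes are removed. The difficulty lies in the hidden nodes of the entailed diagram.

## MATROIDS AND CODES

A function $h$ on the subsets of $[k]=\{1,\dots,k\}$ is *almost entropic* if for every $\alpha>0$ there are random variables $Y_1,\dots,Y_k$ with $|H(Y_S)-h(S)|\le\alpha$ for all $S$. Three known facts will be used.

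**A.** The almost entropic functions form a closed convex cone [Zhang and Yeung, 1997]. In particular, every function $S\mapsto H(Y_S\mid Z)$ is almost entropic.

**B.** If $h$ is almost entropic, then so is its *tight part* [Matúš and Csirmaz, 2016], which is the function

$$S\mapsto h(S)-\sum_{i\in S}\big(h([k])-h([k]-i)\big).$$

**C.** No algorithm decides whether an integer valued function is almost entropic [Yashfe, 2025].

An almost entropic function is a polymatroid. An integer polymatroid is almost entropic if and only if its free expansion, a matroid computable from it, is almost entropic [Matúš, 2007]. So fact C holds for the rank functions of matroids. A coloop can be represented by an independent fair bit, so coloops may be deleted without changing the answer.

Fix a matroid without coloops on $[k]$, where $k\ge1$, and let $\rho$ be its rank function. The dual rank function is

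$$\rho^*(S)=|S|+\rho([k]-S)-\rho([k]).$$

Every singleton has dual rank 1. Put $c=\rho^*([k])=k-\rho([k])\ge1$.

Each element will be used twice: the indices $j$ and $k+j$ are *twins*, and both stand for the element $j$. For $S\subseteq[2k]$ let $\bar S\subseteq[k]$ be the set of elements represented in $S$, and put $\sigma(S)=\rho^*(\bar S)$. A *receiver* is a pair $(i,J)$ such that

$$i\in[2k],\qquad J\subseteq\{i+1,\dots,2k\},\qquad \sigma(J\cup\{i\})>\sigma(J).$$

Its *demand* is $i$. Informally, it knows all of $2k$ messages except those in $J\cup\{i\}$, and it must recover message $i$ from a common broadcast.

The connection between matroids and such broadcast problems is due to [El Rouayheb et al., 2010], and the covering argument below is a standard one in that subject [Alon et al., 2008]. Bit strings are added modulo 2, the shorter being padded with zeros.

**Lemma 3:** Suppose that $\rho$ is almost entropic, and let $\varepsilon>0$. There is a constant $C$ such that for every $\ell\ge0$ some map

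$$\Phi:(\{0,1\}^\ell)^{2k}\to\{0,1\}^{c\ell}$$

has the following property. For each receiver $(i,J)$, the value $\Phi(s)$ and the strings $s_j$ with $j\notin J\cup\{i\}$ leave at most $2^{\varepsilon\ell+C}$ possibilities for $s_i$.

**Proof:** Bounded values of $\ell$ are covered by the choice of $C$, so let $\ell$ be large. Constants in $O(\cdot)$ depend only on $k$.

Choose $Y_1,\dots,Y_k$ with entropies within $\alpha$ of $\rho$, and take $\ell$ independent copies. Call an outcome typical if, for every $S$, its projection on $S$ has probability between $2^{-\ell(\rho(S)+2\alpha)}$ and $2^{-\ell(\rho(S)-2\alpha)}$. By the law of large numbers the typical outcomes have total probability at least $1/2$. Hence there are at least $2^{\ell(k-c-2\alpha)-1}$ of them, and each coordinate takes at most $2^{\ell(1+2\alpha)}$ values on them. Moreover, if $\rho(S\cup\{j\})=\rho(S)$, then the coordinates of a typical outcome in $S$ leave at most $2^{4\alpha\ell}$ values for coordinate $j$.

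Divide the values of each coordinate into $\lceil2^{2\alpha\ell}\rceil$ classes of size at most $2^\ell$, and keep the product of classes which contains the most typical outcomes. After relabeling, these outcomes form a subset of $(\{0,1\}^\ell)^k$ of density $p\ge2^{-c\ell-O(\alpha\ell)}$. A given point is missed by $\lceil k\ell/p\rceil$ random translates of this subset with probability at most $e^{-k\ell}$. So some list of $2^{c\ell+O(\alpha\ell)}$ translates covers the whole space.

Given $s$, put $z_j=s_j+s_{k+j}$. Let $\Phi(s)$ be the position in the list of the first translate containing $z$, reduced modulo $2^{c\ell}$.

The value $\Phi(s)$ leaves $2^{O(\alpha\ell)}$ candidates for the translate. The receiver $(i,J)$ knows $z_j$ for all $j$ outside $\overline{J\cup\{i\}}$. By the definition of the dual rank, these elements span the element represented by $i$. So each candidate leaves at most $2^{4\alpha\ell}$ values for the corresponding coordinate of $z$. The twin of $i$ is not in $J$, since $i$ raises $\sigma$, and therefore this coordinate determines $s_i$. A small enough $\alpha$ gives the result. □

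## THE DIAGRAM OF A MATROID

The observed nodes of the diagram $G$ are *core nodes* and *witnesses*. The core nodes are a *channel* $w$, *messages* $m_1,\dots,m_{2k}$, and one node for each receiver. There is an arc from $w$ to every receiver, and there are no other arcs within the core. Write $X$ for the tuple of core variables, and $X-v$ for this tuple with $v$ omitted.

The hidden nodes have no parents. They are listed in Table 1. All but two of them have an *owner* in the core.

| Hidden node | Owner | Children in the core |
|---|---|---|
| $\mu$ | none | all |
| $\kappa$ | none | none |
| $\lambda_i$ | $m_i$ | $w$; each $m_j$ with $j\ge i$; each receiver $(j,J)$ with $i\notin J\cup\{j\}$ |
| $\lambda'_i$ | $m_i$ | all messages |
| $\nu_i$ | $m_i$ | $m_i$ |
| $\tau_r$, for $r=(i,J)$ | $r$ | all except $m_i$ |
| $\tau'_r$ | $r$ | all except $w$ |
| $\psi$ | $w$ | $w$ and all receivers |
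| $\varphi_1,\dots,\varphi_c$ | $w$ | all |

Table 1: hidden nodes

The witnesses have no children. Each has $\kappa$ as a parent, together with the parents listed in Table 2.

| Witness | Parents in the core | Hidden parents |
|---|---|---|
| inner witness of $v$, for each core node $v$ | $v$ | all those not owned by $v$ |
| outer witness of $v$, for each core node $v\ne w$ | all except $v$ | those owned by $v$ |
| $t$-th outer witness of $w$, for $t\in[c]$ | all except $w$ | $\psi$; each $\varphi_u$ with $u\ne t$; each $\nu_i$ |

Table 2: witnesses

The diagram offers two ways of generating a distribution. If the channel is large compared with the messages, it comes last and carries the broadcast of Lemma 3. Otherwise it comes first, and the largest message comes last and carries the channel's value to the outer witnesses. The size that matters is the information in a variable given all the other core variables.

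**Theorem 1:** If $\rho$ is almost entropic, then $\operatorname{loss}_n(G)=o(n)$.

**Proof:** Let $P$ be any distribution with at most $2^n$ values per variable, and fix $\varepsilon>0$. The hidden variables will be defined so that the bound of Lemma 1 is small. Constants in $O(\cdot)$ depend only on $G$.

*(Lengths and order)* For an outcome $x$ of the core, put

$$e_v=\lceil-\log P(x_v\mid x_{-v})\rceil,\qquad \ell=\max_i e_{m_i}.$$

If $e_w\ge c\ell$, use the *first order*: $m_1$, the receivers with demand 1, $m_2$, the receivers with demand 2, and so on, with $w$ last. If $e_w<c\ell$, take the least $j$ with $e_{m_j}=\ell$ and use the *second order*: $w$, the receivers, the messages other than $m_j$, and finally $m_j$. Ties are broken in a fixed way, so at most $2k+1$ orders occur. Put

$$d_v=\lceil-\log P(x_v\mid\text{values of the predecessors of }v)\rceil.$$

Let $T$ be the list of all the numbers $e_v$ and $d_v$. It determines the order. Its entries are nonnegative integers with mean $O(n)$, so $H(T)=O(\log n)$.

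The chain rule gives $\sum_v d_v\le-\log P(x)+O(1)$. For each fixed order, the ratio of $P(x_v\mid\text{predecessors})$ to $P(x_v\mid x_{-v})$ has mean at most 1, so the positive part of its logarithm has mean at most 1. Summing over the possible orders shows that $\max(e_v-d_v,0)$ has mean $O(1)$. Therefore

$$\mathbb E\sum_v\max(e_v,d_v)\le H(X)+O(1).\tag{1}$$

*(Labels)* This step is the random binning argument for the theorem of [Slepian and Wolf, 1973]. Give each value of each core variable an independent, sufficiently long, random bit string. Let $s_v$ be the first $e_v$ bits of the string of $x_v$, and let $s'_v$ be the next $\max(d_v-e_v,0)$ bits.

At most $2^{e_v}$ values of $v$ have probability at least $2^{-e_v}$ given $x_{-v}$, and $x_v$ is among them. The expected number of these whose strings begin with $s_v$ is at most 2. The same holds for $d_v$, the predecessors of $v$, and the first $d_v$ bits. Fix a choice of strings for which the total size of all these lists has mean $O(1)$ under $P$. Then

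$$H(v\mid T,X-v,s_v)=O(1),\qquad H(v\mid T,\text{predecessors of }v,s_v,s'_v)=O(1).\tag{2}$$

Let $\mu$ be the concatenation of all the $s'_v$. Applying the second bound along the order gives

$$H\big(v\mid T,\ \mu,\ s_v,\ (s_u)_{u\text{ precedes }v}\big)=O(1).\tag{3}$$

*(Hidden variables)* Under the first order, take the map $\Phi$ of Lemma 3 for length $\ell$ and put

$$\lambda_i=s_{m_i},\qquad \tau_r=s_r,\qquad \psi=s_w+\Phi(s_{m_1},\dots,s_{m_{2k}}).$$

Under the second order, cut $s_w$ into pieces $\varphi_1,\dots,\varphi_c$ of length at most $\ell$ and put

$$\tau'_r=s_r,\qquad \lambda'_i=s_{m_i}\ \ (i\ne j),\qquad \nu_j=s_{m_j}+\varphi_1+\dots+\varphi_c.$$

In either case the remaining owned variables are empty strings. The lengths of $\mu$ and of the owned variables are determined by $T$ and add up to $\sum_v\max(e_v,d_v)$. By (1), their entropies add up to at most $H(X)+O(\log n)$.

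Let $\kappa$ be a table, independent of $X$, which for each $x$ holds a sample of all the witnesses from their conditional distribution given $x$. The witnesses take the values in row $X$. This extends $P$ to all nodes of $G$, with joint entropy $H(X)+H(\kappa)$.

*(Core nodes)* Suppose that $T$ is given. Under the second order, Table 1 shows that the parents of a core node determine $\mu$, its own label $s_v$, and the labels of its predecessors. Under the first order the same is true of the messages and of $w$. A receiver $(i,J)$ lacks only $s_{m_i}$. It obtains $s_w$ from its parent $w$, and then the value of $\Phi$ from $\psi$. By Lemma 3 this leaves at most $2^{\varepsilon\ell+C}$ possibilities for $s_{m_i}$. Hence (3) gives

$$H(v\mid\mathrm{pa}(v))\le O(\varepsilon n+\log n)+C$$

for every core node $v$.

*(Witnesses)* Again suppose that $T$ is given. The inner witness of $v$ obtains $s_v$ from $v$, and all other labels and $\mu$ from its hidden parents, so (3) applies to every core node.

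An outer witness of $v$ obtains all labels except $s_v$ from $X-v$. If $v\ne w$, the variables owned by $v$ then give $s_v$. If $v=w$, then under the first order $\psi$ gives $s_w$. Under the second order $\nu_j+s_{m_j}$ is the sum of the pieces of $s_w$, and this gives the one piece that the witness lacks. So the first bound in (2) applies.

In every case $X$ has entropy $O(\log n)$ given the parents of the witness. So does the witness itself, which is a function of $X$ and $\kappa$.

Lemma 1 now gives $\operatorname{dist}(P,G)=O(\varepsilon n+\log n+C)$, uniformly in $P$. Since $\varepsilon$ was arbitrary, the theorem follows. □

## THE CONVERSE

The converse needs a distribution which rules out the second method of generation, and every combination of the two methods, and which forces each receiver to decode its message. It is built from random bipartite graphs, whose mutual information cannot be split off by auxiliary variables (compare [Muchnik, 1998]). The witnesses will be copies of the core, a device related to one in [Fritz, 2012].

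Let $\eta$ be the reciprocal of a positive integer, small enough that

$$\beta=2(c+1)k\eta<1.$$

*Link* every two of the nodes $w,m_1,\dots,m_{2k}$ with weight $\eta$. Link each receiver $(i,J)$ to $m_i$ with weight $c+1$. Put

$$b_w=c+2ck\eta,\qquad b_v=1\quad(v\ne w),$$

and let $a_v$ be $b_v$ plus the weights of the links at $v$. In particular $a_w=c+\beta$. Let $n$ be a multiple of $1/\eta$, and give the core node $v$ a set of $2^{a_vn}$ values.

**Lemma 4:** There is a constant $K$ such that, for all large $n$, one can choose for each link a bipartite graph between the values of its two ends with the following properties.

1. For each core node $v$ and each assignment to the other core nodes, the number of values of $v$ adjacent to the assigned values along all links at $v$ is within a factor 2 of $2^{b_vn}$.

2. For a link of weight $\delta$, the number of edges between any two nonempty sets $A$ and $B$ of values is at most $Kn\max(|A|,\,|B|,\,2^{-\delta n}|A||B|)$.

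**Proof:** For a link of weight $\delta$, include each edge independently with probability $2^{-\delta n}$. Each count in part 1 is binomial with mean $2^{b_vn}\ge2^n$. There are $2^{O(n)}$ such counts, so by Chernoff's bound part 1 fails with probability $o(1)$.

A binomial variable exceeds a number $z$ which is at least six times its mean with probability at most $2^{-z}$. Let $a=\max_v a_v$ and $K=2a+6$. There are at most $2^{an(s+t)}$ pairs of sets of sizes $s$ and $t$, and the bound in part 2 is at least $Kn(s+t)/2$. So part 2 fails for a given link with probability at most $\sum_{s,t\ge1}2^{-3n(s+t)}=o(1)$. □

Let $R$ be the set of assignments to the core which are adjacent along every link. By part 1 such an assignment can be built one node at a time, so $R$ is not empty. Let $P_n$ be the distribution in which $X$ is uniform on $R$ and every witness equals $X$.

Write $\Lambda$ for the set of hidden nodes. Write $y\lesssim z$ for $y\le z+o(n)$, and $y\approx z$ for $|y-z|=o(n)$.

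**Lemma 5:** Suppose that $\operatorname{dist}(P_n,G)=o(n)$ along an infinite sequence of values of $n$. Then along a subsequence there are distributions on the nodes of $G$ with the following properties.

1. Every observed node is a function of its parents, and every witness equals $X$.

2. $\sum_{\xi\in\Lambda}H(\xi)\approx H(\Lambda)$.

3. $H(v\mid X-v)\approx b_vn$ for every core node $v$.

4. For each link $\{u,v\}$ of weight $\delta$ and each $W\subseteq\Lambda$, one of the following holds:
$$H(u\mid v,W)\approx0,\qquad H(v\mid u,W)\approx0,\qquad I(u;v\mid W)\gtrsim\delta n.$$

**Proof:** Take a factorizing distribution $Q$ whose observed margin is at relative entropy $o(n)$ from $P_n$. Every observed node has a hidden parent, into which its private randomness can be absorbed. So the observed nodes may be taken to be functions of their parents.

Reweight $Q$ by the ratio of $P_n$ to the observed margin of $Q$. The observed margin becomes $P_n$ and property 1 holds. The new distribution of $\Lambda$ has relative entropy $o(n)$ from the old one, which was a product. This gives property 2.

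In this distribution, let $T$ be the list of the numbers

$$T_{u,W}=\lceil-\log\Pr(u\mid W)\rceil$$

for all core nodes $u$ and all $W\subseteq\Lambda$. Each has mean $O(n)$, so $H(T)=O(\log n)$. Write $H_t$ for entropy given $T=t$, and consider the quantities

$$\sum_\xi H_t(\xi)-H_t(\Lambda),\qquad b_vn+1-H_t(v\mid X-v),\qquad t_{u,W}-H_t(u\mid W).$$

All are nonnegative. For the second this is part 1 of Lemma 4. For the third, a value of $W$ confines $u$ to at most $2^{t_{u,W}}$ values when $T=t$. Their means over $t$ are at most $o(n)+H(T)$, $2+H(T)$ and $1+H(T)$ respectively. So there is a $t$ for which their sum is $o(n)$. Condition on $T=t$. Properties 1, 2 and 3 then hold.

Part 2 of Lemma 4 gives

$$H_t(u,v\mid W)\le\log(Kn)+\max\big(t_{u,W},\ t_{v,W},\ t_{u,W}+t_{v,W}-\delta n\big).$$

Since $t_{u,W}\approx H_t(u\mid W)$, and likewise for $v$, the three terms of the maximum give the three alternatives of property 4. Pass to a subsequence on which the same term is largest for each link and each $W$. □

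**Theorem 2:** If $\rho$ is not almost entropic, then $\operatorname{loss}_n(G)\ge\gamma n$ for some $\gamma>0$ and all large $n$.

**Proof:** By fact A, $\eta$ can be chosen so small that the distance from $\rho$ to the almost entropic cone, in the maximum norm, exceeds $(k+2)\beta$. The variables of $P_n$ have $O(n)$ bits and the loss is nondecreasing, so it is enough to show that $\liminf \operatorname{dist}(P_n,G)/n>0$. Suppose otherwise, and take the distributions of Lemma 5.

*(Basic inequalities)* By property 2, disjoint sets of hidden nodes have mutual information $o(n)$, even given a third such set. Hence, for disjoint $A,B\subseteq\Lambda$ and any function $U$ of $\Lambda$,

$$I(U;A\mid B)\le I(A;\Lambda-A\mid B)+I(U;A\mid\Lambda-A)\lesssim H(U\mid\Lambda-A).\tag{4}$$

The inner witness of $v$ computes $X$ from $v$ and the hidden nodes not owned by $v$. So if $v$ owns every member of $A$, then

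$$H(X\mid\Lambda-A)=H(v\mid\Lambda-A).\tag{5}$$

Let $O$ consist of the hidden parents, other than $\kappa$, of an outer witness of $v$. Then $H(v\mid X-v)=I(v;O,\kappa\mid X-v)\le I(X;O,\kappa)$. Since $X$ is a function of $\Lambda-\kappa$, property 3 and (4) give

$$b_vn\lesssim I(X;O).\tag{6}$$

Finally, let $u$ and $v$ be two of the nodes $w,m_1,\dots,m_{2k}$, and let $W$ be the set of their common parents. All their parents are hidden, so $I(u;v\mid W)\approx0$. Property 4 then gives

$$H(u\mid W)\approx0\quad\text{or}\quad H(v\mid W)\approx0.\tag{7}$$

*(The channel does not come early)* Let $C_i$ be the set of common parents of $w$ and $m_i$. The claim is that

$$H(m_i\mid C_i)\approx0\quad\text{for every }i.\tag{8}$$

Otherwise (7) gives $H(w\mid C_i)\approx0$ for some $i$. Since $\psi\notin C_i$, equation (5) gives $H(X\mid\Lambda-\psi)\approx0$.

Let $\nu$ be the set of all the $\nu_j$. No member of $\nu$ is a common parent of two messages. So by (7), all messages except at most one, say $m_j$, have entropy $o(n)$ given $\Lambda-\nu$. The channel and the receivers are functions of $\Lambda-\nu$. Thus

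$$H(X\mid\Lambda-\nu)\lesssim H(m_j\mid X-m_j)\approx n.$$

Let $\varphi=\{\varphi_1,\dots,\varphi_c\}$. Apply (6) to the $t$-th outer witness of $w$, and use (4) to remove $\psi$ and $\nu$. This gives

$$b_wn\lesssim I(X;\varphi-\varphi_t)+n.\tag{9}$$

By property 2, $I(X;\varphi_t\mid\varphi-\varphi_t)\gtrsim I(X;\varphi_t\mid\varphi_1,\dots,\varphi_{t-1})$. Summing over $t$ gives

$$\sum_t I(X;\varphi-\varphi_t)\lesssim(c-1)\,I(X;\varphi).$$

By (4) and (5), $I(X;\varphi)\lesssim H(w)\le a_wn$. Summing (9) therefore gives $cb_w\le(c-1)a_w+c$. Since $a_w=b_w+2k\eta$, this says that $b_w\le c+2(c-1)k\eta$, contrary to the definition of $b_w$. This proves (8).

*(Each message depends on its own hidden node)* No set $C_j$ contains $\lambda'_i$ or $\nu_i$, and neither of these nodes is a parent of the channel or of a receiver. So (8) gives $H(X\mid\Lambda-\{\lambda'_i,\nu_i\})\approx0$. By (6), (4) and (5),

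$$n\lesssim I(X;\lambda_i,\lambda'_i,\nu_i)\lesssim H(X\mid\Lambda-\lambda_i)=H(m_i\mid\Lambda-\lambda_i).\tag{10}$$

*(Each receiver decodes)* Let $r=(i,J)$, and apply property 4 to the link $\{m_i,r\}$ with $W=C_i-\lambda_i$.

The node $r$ is a function of $w$ and $\Lambda-\lambda_i$. So by (8) and (4),

$$I(m_i;r\mid W)\lesssim I(\lambda_i;r\mid W)\lesssim H(r\mid\Lambda-\lambda_i)\le(c+\beta)n.$$

The weight of the link is $c+1$, so the third alternative fails.

Suppose that $H(r\mid m_i,W)\approx0$. Then $H(r\mid C_i)\approx0$ by (8). But $C_i$ contains neither $\tau_r$ nor $\tau'_r$, so (5) and (4) give $I(X;\tau_r,\tau'_r)\approx0$. This contradicts (6).

The remaining alternative is $H(m_i\mid r,W)\approx0$. Write $\lambda_S=\{\lambda_j:j\in S\}$ and $Z=\Lambda-\lambda_{J\cup\{i\}}$. The node $r$ is a function of $w$ and $Z$. Also $W\subseteq Z$, since no $\lambda_j$ with $j>i$ is a parent of $m_i$. Hence

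$$H(m_i\mid w,Z)\approx0.\tag{11}$$

*(Recovering the dual rank)* For $S\subseteq[2k]$ put

$$f(S)=H(w\mid\Lambda-\lambda_S).$$

This function is nondecreasing, with $f(\emptyset)=0$ and $f(S)\le(c+\beta)n$. For a receiver $(i,J)$ the message $m_i$ is a function of $Z$ and $\lambda_i$. So by (11) and (10),

$$f(J\cup\{i\})-f(J)=I(w;\lambda_i\mid Z)\ge I(w;m_i\mid Z)\approx H(m_i\mid Z)\gtrsim n.$$

Thus, when indices are added to a set in decreasing order, $f$ gains at least $n-o(n)$ each time $\sigma$ gains 1.

Identify the ground set of the matroid with $F=\{k+1,\dots,2k\}$, and let $S\subseteq F$. Building $S$ in decreasing order gives $f(S)\gtrsim\rho^*(S)n$. Continuing with $k,k-1,\dots,1$ raises $\sigma$ to $c$, so $f(S)+(c-\rho^*(S))n\lesssim(c+\beta)n$. Therefore

$$|f(S)/n-\rho^*(S)|\le\beta+o(1)\qquad(S\subseteq F).\tag{12}$$

*(Recovering the matroid)* For $S\subseteq F$ put $g(S)=H(\lambda_S\mid w,\Lambda-\lambda_F)$. This function is almost entropic by fact A. By the chain rule and property 2,

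$$g(S)\approx\sum_{i\in S}H(\lambda_i)+f(F-S)-f(F).$$

In particular $g(F)-g(F-i)\approx H(\lambda_i)-f(\{i\})$. So the tight part of $g$ equals, up to $o(n)$,

$$\sum_{i\in S}f(\{i\})+f(F-S)-f(F).$$

By facts A and B, the tight part divided by $n$ is almost entropic. By (12) it lies within $(k+2)\beta+o(1)$ of

$$|S|+\rho^*(F-S)-\rho^*(F)=\rho(S).$$

This contradicts the choice of $\eta$. □

## APPLICATIONS

Theorems 1 and 2 do not use fact C. Combined with it they settle the decision problem.

**Theorem 3:** No algorithm decides, given a diagram $E$ and its set of observed nodes, whether $\operatorname{loss}_n(E)=o(n)$. This remains true if the hidden nodes have no parents, every directed path among the observed nodes has at most two arcs, and the loss is promised to be either $o(n)$ or at least a positive multiple of $n$ for all large $n$.

**Proof:** The diagram $G$ is computable from the matroid and has the stated form. By Theorems 1 and 2 it satisfies the promise, and its loss is $o(n)$ exactly when $\rho$ is almost entropic. The latter is undecidable by fact C and the remarks following it. □

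Call two diagrams *asymptotically equivalent* if each asymptotically entails the other.

**Corollary:** Each of the following is undecidable:

1. whether one diagram asymptotically entails another;

2. whether two diagrams are asymptotically equivalent;

3. whether a diagram with given observed nodes is asymptotically equivalent to some diagram on those nodes alone.

**Proof:** Every diagram entails the complete diagram on its observed nodes, so parts 1 and 2 follow from Theorem 3.

For part 3, Tables 1 and 2 show that any two observed nodes of $G$ are joined by an arc or share a hidden parent. So no two of them are d-separated by observed nodes. By Lemma 2, the only diagrams without hidden nodes that $G$ asymptotically entails are the complete ones. Hence $G$ has the property in part 3 exactly when $\operatorname{loss}_n(G)=o(n)$. □

These results separate two questions about node removal. Whether a proposed removal is *sound* is decided by d-separation, as Lemma 2 shows. Whether it *discards an appreciable constraint*, so that the new diagram allows distributions at a distance of order $n$ from the old one, cannot be decided at all. This is so even when the new diagram is complete.

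The results are limited to loss on the scale of $n$. Theorem 1 gives a loss of $o(n)$ rather than zero: the nodes are not told the list $T$, and the code of Lemma 3 leaves a small ambiguity. The argument therefore does not show that exact entailment or exact equivalence is undecidable. To obtain that conclusion by this route, the diagram would have to supply these missing bits without also supplying a positive fraction of $n$.
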